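# The Growth Function and VC Dimension of Deep Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the VC dimension and the entire growth function of deep convolutional ReLU networks with max or average pooling. The result holds when the depth and filter size are at most polynomial in the number of channels, under mild conditions on the layer sizes. The standard upper bound multiplies the depth by the logarithms of the image size and the sample size. We show that both products can be replaced by sums. The main tool is a bound for arbitrary networks with shared weights, in which the number of paths takes the place of the number of neurons.

## 1 Introduction

Convolutional networks apply the same filters at every position of an image, so they can have far fewer parameters than neurons. A basic question is how much this sharing reduces the number of examples needed for learning. When neither the distribution nor the size of the weights is restricted, the answer is governed by the *VC dimension* and, more finely, by the *growth function* (Blumer et al., 1989). This paper studies both quantities.

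For ReLU networks with $p$ unshared parameters and $L$ layers, Bartlett et al. (2019) showed that the largest VC dimension lies between $pL\log(p/L)$ and $pL\log p$, up to constants. Baldi and Vershynin (2019) called the quantitative comparison of architectures a long-standing open problem, and gave a capacity formula for fully connected threshold networks. Less is known with shared weights. Du et al. (2018) asked how many samples a convolutional network needs, and treated shallow networks with linear activations. For group-convolutional ReLU networks at resolution $n$, Sepliarskaia et al. (2024) obtained an upper bound in which the resolution contributes $pL\log n$ and a lower bound in which it contributes $p\log n$.

Section 3 proves a general upper bound. If a ReLU network has $P$ paths from input to output, then the logarithm of its growth function at $m$ examples is at most $p\log(em/p)+O(p\log P+pL\log 2L)$, however its weights are shared. Section 4 refines this bound for convolutional networks and proves a matching lower bound. The improvement over the standard bound can be as large as the depth. Section 5 describes the cases that remain open.

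## 2 Background

Let $f_\theta$ be a real-valued network with parameters $\theta\in\mathbb R^p$, and let $\sigma(z)=\max(z,0)$. The growth function $\Pi(m)$ is the largest number of labelings $(\mathbf 1[f_\theta(x_i)>0])_{i\le m}$ that occur on $m$ inputs as $\theta$ varies. The VC dimension, written $\mathrm{VC}$, is the largest $m$ with $\Pi(m)=2^m$. Logarithms are in base 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

The *global* approach lists all polynomials in $\theta$ that the units might compute and counts their sign patterns (Goldberg and Jerrum, 1995). For a ReLU network with $U$ units and $m\ge p$, it gives $\log\Pi(m)\le p\log(em/p)+O(pU)$. The dependence on $m$ is good, but $U$ grows linearly with the image size.

The *layerwise* approach refines a partition of the parameter space one layer at a time (Bartlett et al., 1998, 2019). Suppose that layer $j$ has $U_j$ units and that the first $j$ layers use $p_j$ distinct parameters. For $m\ge\sum_jp_j$, it gives

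$$
\log\Pi(m)\le L+\sum_{j=1}^Lp_j\log\frac{2emjU_j}{p_j}, \tag{1}
$$

and hence $\mathrm{VC}\lesssim pL\log 2U$. Every layer pays for all the examples and all of its units.

The *bit-extraction* approach, used in the same two papers, gives lower bounds by storing many labels in each weight. It does not produce the factor $\log U$ in every layer of a convolutional network. Indeed, Bartlett et al. (2019) bound the number of linear pieces of a univariate network in terms of its number of paths, which limits how many bits can be extracted from one number.

The *norm-based* approach can avoid dependence on the image size (Long and Sedghi, 2020), and sharp covering bounds are known for bounded weights (Ou and Bölcskei, 2024; Deng et al., 2026). These results depend on the size of the weights and on a scale or margin, so they do not bound the growth function.

This leaves the following problem.

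**Open Problem 1.** Determine the VC dimension and the growth function of a deep convolutional ReLU network up to constant factors. In particular, decide whether the depth must multiply $\log U$ and $\log m$, as it does in (1).

## 3 Counting gate patterns along paths

This section treats general networks. Complete proofs of all results are in Appendix A.

### 3.1 Model description via gates

A ReLU unit multiplies its pre-activation by a gate in $\{0,1\}$. With the gates frozen, every pre-activation is a sum over paths, each path contributing a product of weights. This holds with shared weights and max pooling, and the frozen gates need not be those that the weights themselves would produce (Kawaguchi et al., 2017). Each assignment of gate values therefore turns every pre-activation into a polynomial in $\theta$. We use only this property.

A *gate system* with dimensions $1\le d_1\le\dots\le d_\Lambda=p$ and degree $D\ge1$ is a finite set $\mathcal G$ of gates. Each gate $g$ has:

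- a level $\ell(g)\in\{1,\dots,\Lambda\}$;
- a set $\mathrm{Pre}(g)$ of *predecessors* of lower level, with $\mathrm{Pre}(h)\subseteq\mathrm{Pre}(g)$ for all $h\in\mathrm{Pre}(g)$;
- for each $\xi\in\{0,1\}^{\mathrm{Pre}(g)}$, a polynomial $q_{g,\xi}$ of degree at most $D$ in the first $d_{\ell(g)}$ coordinates of $\theta$.

We also write $q_{g,\xi}$ when $\xi$ is defined on a larger set. The *pattern* of $\theta$ is the vector $\xi\in\{0,1\}^{\mathcal G}$ defined level by level by $\xi_g=\mathbf 1[q_{g,\xi}(\theta)>0]$.

The system has *$m$ roots* if every gate is one of $m$ given gates or a predecessor of one. It has *branching* $K_1,\dots,K_{\Lambda-1}\ge1$ if, for all $i<l$, every gate of level $l$ has at most $K_iK_{i+1}\cdots K_{l-1}$ predecessors of level $i$. In a layered network evaluated on $m$ examples, the roots are the $m$ outputs, and $K_j$ is the fan-in of layer $j+1$.

### 3.2 Theoretical results

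**Theorem 1.** *A gate system with $m\ge p$ roots has at most*

$$
\Big(\frac{em}{p}\Big)^{p}\,(8eD)^{d_1+\dots+d_\Lambda}\prod_{l=1}^{\Lambda-1}K_l^{d_l}
$$

*distinct patterns.*

*Proof idea.* Move $\theta$ within the region of a pattern until a maximal set of gates is at threshold. After a small perturbation, this set has at most $p$ gates. Together with the values of these gates and their predecessors, it determines the whole pattern up to $(2D)^p$ choices. We then repeat the argument on the predecessors, one level lower, *keeping at threshold every selected gate whose level has not yet been reached*. A gate far below the current level is expensive to name, but it occupies one of the $p$ available places for many steps. Its cost can therefore be spread over those steps, one edge of a path at a time. See Appendix A.1. $\square$

Unlike (1), Theorem 1 pays for the sample size once and does not involve the sizes of the layers. It has the following consequence for arbitrary graphs.

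**Corollary 2.** *Consider a network of ReLU and linear units on a directed acyclic graph with one output. Let every weight and bias be a constant or a coordinate of $\theta\in\mathbb R^p$. Suppose that the depth is at most $L$ and that there are at most $P$ paths from the inputs to the output. Then, for $m\ge p$,*

$$
\log\Pi(m)\le p\log\frac{em}{p}+2p\log P+2pL\log(16eL).
$$

*In particular, $\mathrm{VC}\lesssim p\log P+pL\log2L$. The graph may depend on the example, provided that it always obeys these two bounds.*

**Remark 3.** Consider $L$ message-passing ReLU layers with $c$ channels and sum aggregation, followed by a linear sum readout. On graphs with $n$ vertices and degree at most $\Delta$, we have $P\le nc((\Delta+1)c)^L$. Hence $\mathrm{VC}\lesssim pL\log(2L\Delta c)+p\log n$. In the bound of Morris et al. (2023), $pL$ multiplies the logarithm of the number of Weisfeiler–Leman colors, and that number can be $n$ even at bounded degree.

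## 4 Analysis of convolutional networks

### 4.1 Model description

An input is a map $h^0:X_0\to\mathbb R^{c_0}$ on a finite set of pixels. Block $j=1,\dots,L$ has $c_j$ channels, filters with $k_j$ taps, and pooling windows of size $s_j$.

The filters of block $j$ are applied at a finite set $Y_j$ of positions. The taps are injective maps $\tau_{j,1},\dots,\tau_{j,k_j}:Y_j\to X_{j-1}$ that take distinct values at each $y$. The set $Y_j$ is partitioned into windows of size $s_j$, and $X_j$ is the set of these windows. The block computes

$$
z^j(y)=b^j+\sum_{r=1}^{k_j}W^{j,r}h^{j-1}(\tau_{j,r}(y)),\qquad h^j(x)=\operatorname*{pool}_{y\in x}\,\sigma(z^j(y)).
$$

Each block uses either the coordinatewise maximum or the average, and $s_j=1$ means no pooling. The set $X_L$ is a single point, and $f_\theta$ is an affine function of $h^L$.

This model covers unpadded and circular convolutions in any dimension, with any stride and dilation, as well as global pooling and fully connected layers. Block $j$ has $w_j=c_j(k_jc_{j-1}+1)$ parameters. Let $p_j=w_1+\dots+w_j$ and $k=\max_jk_j$. The total number of parameters is $p=p_L+c_L+1\le2p_L$.

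### 4.2 Matching upper and lower bounds

**Theorem 4.** *For every convolutional network as above, the following hold.*

*(i) Let $\overline V=\sum_{j=1}^Lp_j\log(2Lkc_js_j)$. Then $\mathrm{VC}\lesssim\overline V$, and for all $m\ge p$,*

$$
\log\Pi(m)\le p\log\frac{em}{p}+O(\overline V).
$$

*(ii) Suppose that $L\ge2$, $c_0\ge3$ and $c_1,\dots,c_L\ge32$. Then*

$$
\mathrm{VC}\gtrsim\sum_{j=4}^L(w_2+\dots+w_{j-2})\log\Big(c_j+\frac{s_j}{k^2}\Big).
$$

*Moreover, $\log\Pi(m)\ge E\log(1+\lfloor m/E\rfloor)$ for all $m$, where $E$ is an integer with $w_2+\dots+w_L\lesssim E\le p$.*

*Proof idea.* Part (i) applies Theorem 1, with comparisons inside pooling windows as additional gates. For part (ii), each block stores a table of integers, and an example selects one entry. Later blocks remove the leading digits of that entry, using either their channels or the positions in a pooling window. The image supplies the thresholds that must vary with position. See Appendices A.3 and A.4. $\square$

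The two parts match under the following conditions, which place no upper limit on the image size or on the pooling windows after the third block.

**Assumption 1.** Let $L\ge4$, $c_0\ge3$ and $c:=\min_{j\ge1}c_j\ge32$. For a constant $\kappa\ge1$, assume that:

- $L$, $k$ and $\max_{1\le j\le3}c_js_j$ are at most $c^\kappa$;
- $w_1\le\kappa w_2$, and $w_{j+1}\le\kappa(w_2+\dots+w_j)$ for $2\le j<L$.

**Corollary 5.** *Under Assumption 1, with constants depending only on $\kappa$,*

$$
\mathrm{VC}\asymp V:=\sum_{j=1}^Lp_j\log(c_js_j),
$$

*and for all $m\ge1$,*

$$
\log\Pi(m)\asymp\min\Big\{m,\;V+p\log\Big(1+\frac mp\Big)\Big\}.
$$

Corollary 5 solves Open Problem 1 for each architecture that satisfies Assumption 1. Max pooling and average pooling give the same order.

### 4.3 Comparison with the layerwise bound

Take three input channels, $c\ge32$ channels in every block, bounded filter size, average pooling, and $4\le L\le c$. Then $p\asymp Lc^2$, and the orders are as follows.

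| Architecture | Quantity | Bound from (1) | True order |
|---|---|---|---|
| $s_j=2$ in every block | $\mathrm{VC}$ | $pL^2+pL\log c$ | $pL\log c$ |
| one final pooling over $n$ positions | $\mathrm{VC}$ | $pL\log(cn)$ | $pL\log c+p\log n$ |
| fully connected, $m\ge V$ | $\log\Pi(m)$ | $pL\log(cm/p)$ | $pL\log c+p\log(m/p)$ |

In the first two rows the VC dimension is of order $p\log P$, so Corollary 2 is tight there. The second row shows that, for filters of bounded support, the resolution term in the lower bound of Sepliarskaia et al. (2024) has the correct order. The third row shows that (1) is loose for large samples even without weight sharing.

### 4.4 Generalization of interpolating networks

**Corollary 6.** *Suppose that Assumption 1 holds and that $m$ i.i.d. examples are labeled by some network of the given architecture. With probability at least $1-\delta$, every such network with zero training error has misclassification probability at most*

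$$
C_\kappa\,\frac{V+p\log(1+m/p)+\log(1/\delta)}{m}.
$$

For $m\ge V$, no learning rule has worst-case error of smaller order than $V/m$ (Ehrenfeucht et al., 1989). Thus, at fixed confidence, every interpolating network attains the optimal order throughout the range $V\le m\le p2^{V/p}$. The general VC bound has an additional factor $\log(m/V)$.

## 5 Discussions and open problems

The proof of Theorem 4(i) uses only the numbers of taps, channels and window positions, so it also applies with zero padding and overlapping windows. Our lower bound does not cover those variants or networks with very few channels. Like other bit-extraction bounds, it uses weights and inputs of high precision.

When the depth is not polynomially bounded in the number of channels, our bounds can differ by a factor $\log L$. For example, with 32 channels, bounded filters and $s_j=2$ throughout, the VC dimension lies between orders $L^2$ and $L^2\log L$, whereas (1) gives $L^3$. The remaining factor comes from the degree $D$ in Theorem 1.

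**Open Problem 2.** Decide whether the term $pL\log2L$ in Corollary 2 can be replaced by $pL$.

A positive answer would also close the gap between $pL\log(p/L)$ and $pL\log p$ left by Bartlett et al. (2019), which the present paper does not close.

## A Appendix: Proofs

We use the following result of Milnor (1964). The common zero set of any family of real polynomials of degree at most $D$ in $d$ variables has at most $D(2D-1)^{d-1}\le(2D)^d$ connected components.

### A.1 Proof of Theorem 1

Lemma 7 below adapts the standard argument of passing to a maximal set of tight constraints (Basu et al., 2006, Chapter 13). The weights in Lemma 8 play a role similar to those in the parametric search of Cole (1987).

Fix one parameter vector for each pattern that occurs. Choose numbers $\varepsilon_g>0$, for $g\in\mathcal G$, smaller than every positive value that any of the polynomials takes at these vectors. We also require the following property.

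**(G)** For every $l$, every $\xi$, and every set $B$ of more than $d_l$ gates of level at most $l$, the equations $q_{g,\xi}=\varepsilon_g$ for $g\in B$ have no common solution.

Almost every choice satisfies (G). There are finitely many triples $(l,\xi,B)$, and the image of a polynomial map from $\mathbb R^{d_l}$ to a space of higher dimension has measure zero.

Call $S\subseteq\mathcal G$ *closed* if it contains the predecessors of its members. Let $\overline B$ be the smallest closed set containing $B$. For closed $S$, $A\subseteq S$ and $\xi\in\{0,1\}^S$, let $Z(S,A,\xi)$ be the set of all $\theta$ such that

$$
(2\xi_g-1)\big(q_{g,\xi}(\theta)-\varepsilon_g\big)\ge0\quad\text{for all }g\in S, \tag{A.1}
$$

with equality for all $g\in A$. Let $N(S,A)$ be the number of $\xi$ for which this set is nonempty, and write $N(B)=N(\overline B,B)$. By the choice of the $\varepsilon_g$, the number of patterns is at most $N(\mathcal G,\emptyset)$.

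**Lemma 7.** *If $S$ is closed and all its gates have level at most $l$, then*

$$
N(S,A)\le(2D)^{d_l}\sum_{A\subseteq B\subseteq S,\ |B|\le d_l}N(B).
$$

*Proof.* Let $Z=Z(S,A,\xi)$ be nonempty. Choose $\theta\in Z$ whose set $B$ of equalities in (A.1) is maximal under inclusion. Then $A\subseteq B$, and $|B|\le d_l$ by (G). Let $\Gamma$ be the connected component containing $\theta$ of the set

$$
\{q_{g,\xi}=\varepsilon_g\text{ for all }g\in B\}. \tag{A.2}
$$

By maximality, $\Gamma\cap Z$ consists exactly of the points of $\Gamma$ at which (A.1) holds strictly for every $g\in S\setminus B$. It is therefore open in $\Gamma$. It is also closed and nonempty, so it equals $\Gamma$.

The triple $(B,\xi|_{\overline B},\Gamma)$ determines $\xi$. Indeed, take any $\theta'\in\Gamma$ and recover the remaining values in order of level, using $\xi_g=\mathbf 1[q_{g,\xi}(\theta')>\varepsilon_g]$.

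Given $B$, there are at most $N(B)$ possibilities for $\xi|_{\overline B}$. This restriction determines the set (A.2), whose equations involve only $d_l$ variables. There are then at most $(2D)^{d_l}$ possibilities for $\Gamma$. $\square$

For a gate $g$ of level at most $l$ and a set $B$ of such gates, define

$$
\pi_l(g)=\prod_{i=\ell(g)}^{l-1}(2K_i),\qquad\pi_l(B)=\prod_{g\in B}\pi_l(g).
$$

The branching condition and $K_i\ge1$ give

$$
\sum_{h\in\mathrm{Pre}(g)}\frac1{\pi_l(h)}\le\sum_{i<\ell(g)}2^{i-l}\le1. \tag{A.3}
$$

Set $\Phi_1=2^{d_1}$ and $\Phi_l=(2e)^{d_l}(4DK_{l-1})^{d_{l-1}}\Phi_{l-1}$.

**Lemma 8.** *If $B$ consists of at most $d_l$ gates of level at most $l$, then $N(B)\le\Phi_l/\pi_l(B)$.*

*Proof.* We use induction on $l$. For $l=1$, we have $\overline B=B$, so $N(B)\le2^{d_1}$.

For $l>1$, let $A$ and $S$ be the sets of gates of level less than $l$ in $B$ and $\overline B$, respectively. The set $S$ is closed, and $\overline B\setminus S\subseteq B$. Restricting $\xi$ to $S$ and applying Lemma 7 gives

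$$
N(B)\le2^{d_l}N(S,A)\le2^{d_l}(2D)^{d_{l-1}}\sum_FN(A\cup F),
$$

where $F$ ranges over the subsets of $S\setminus A$ with $|A\cup F|\le d_{l-1}$. By induction,

$$
N(A\cup F)\le\frac{\Phi_{l-1}}{\pi_{l-1}(A\cup F)}
=\frac{(2K_{l-1})^{|A\cup F|}\,\Phi_{l-1}}{\pi_l(A)\,\pi_l(F)}
\le\frac{(2K_{l-1})^{d_{l-1}}\,\Phi_{l-1}}{\pi_l(B)\,\pi_l(F)}.
$$

Here we used $\pi_l(A)=\pi_l(B)$, which holds because gates of level $l$ have weight one. Every gate in $S\setminus A$ is a predecessor of a member of $B$, so (A.3) gives

$$
\sum_F\frac1{\pi_l(F)}\le\prod_{h\in S\setminus A}\Big(1+\frac1{\pi_l(h)}\Big)\le e^{|B|}\le e^{d_l}.
$$

Combining the three displays proves the lemma. $\square$

Since there are $m$ roots, (A.3) implies $\sum_{g\in\mathcal G}1/\pi_\Lambda(g)\le2m$. Lemmas 7 and 8 now give

$$
N(\mathcal G,\emptyset)\le(2D)^p\,\Phi_\Lambda\sum_{|B|\le p}\frac1{\pi_\Lambda(B)}
\le(2D)^p\,\Phi_\Lambda\sum_{i=0}^p\frac{(2m)^i}{i!}
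\le(4D)^p\,\Phi_\Lambda\Big(\frac{em}p\Big)^p.
$$

Expanding $\Phi_\Lambda$ proves the theorem. $\square$

### A.2 Proof of Corollary 2

Discard the units that have no path to the output. For each example, assign a gate to every non-input unit. Its predecessors are the gates upstream of it, and its polynomials are its pre-activations with those gates frozen. The gate of a linear unit has no effect on other units. The degree is at most $L$, and the labels are the values of the $m$ output gates.

Let $T(g)$ be the number of paths from the inputs to $g$, and let $\lambda(g)$ be the length of the longest one. Put $b=2P^{1/L}$ and

$$
\ell(g)=\lambda(g)+\lfloor\log_bT(g)\rfloor\le2L.
$$

Levels increase strictly along edges. Hence no path visits two gates of the same level, and the predecessors $h$ of $g$ at level $i$ satisfy $\sum_hT(h)\le T(g)$. Moreover,

$$
T(h)\ge b^{i-\lambda(h)}\ge b^{i-\lambda(g)+1},\qquad T(g)<b^{\ell(g)-\lambda(g)+1}.
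$$

There are therefore at most $b^{\ell(g)-i}$ such predecessors. Theorem 1 with $\Lambda=2L$, $d_l=p$, $D=L$ and $K_l=b$ gives the bound on $\Pi(m)$.

Since $\log(ex)\le x/2+2$ for $x\ge1$, we also have, for every $R\ge0$,

$$
\log\Pi(m)\le p\log\frac{em}p+R\ \text{ for all }m\ge p
\quad\Longrightarrow\quad\mathrm{VC}\le2R+4p. \tag{A.4}
$$

This gives the bound on the VC dimension. $\square$

### A.3 Proof of Theorem 4(i)

For each example, we use three kinds of gates.

- At level $2j-1$, there is a ReLU gate for each channel and each $y\in Y_j$.
- At level $2j$, there is a comparison gate for each channel and each ordered pair $(y,y')$ in a common window of block $j$, including $y=y'$. It tests whether the activation at $y$ exceeds the activation at $y'$.
- At level $2L+1$, there is the output gate.

With the gates frozen, max pooling selects the first position that no other position exceeds according to the comparison gates. If there is no such position, it selects the first position of the window. Average pooling ignores the comparison gates. This defines polynomials of degree at most $L+1$ for every assignment, and they agree with the network at the actual pattern.

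A comparison gate depends directly on at most two ReLU gates. A gate at level $2j+1$ depends directly on the comparison gates of the windows that it reads, and there are at most $kc_js_j^2$ of those. Define predecessors by transitive closure, and keep only the output gates and their predecessors. We may then take

$$
K_{2j-1}=2,\qquad K_{2j}=kc_js_j^2,\qquad d_{2j-1}=d_{2j}=p_j.
$$

Theorem 1 gives

$$
\log\Pi(m)\le p\log\frac{em}p+\sum_{j=1}^Lp_j\log(2kc_js_j^2)+\Big(p+2\sum_{j=1}^Lp_j\Big)\log\big(8e(L+1)\big).
$$

The claims follow from $p\le2p_L$ and (A.4). $\square$

### A.4 Proof of Theorem 4(ii)

We use digit extraction as in Bartlett et al. (1998, 2019), and two-layer tables of the kind used for memorization by Yun et al. (2019). Steps 2 and 5 make these devices work with shared filters and pooling.

**Conventions.** Call $\tau_{j,1}$ the *main tap* of block $j$. Make each $y\in Y_j$ a child of its window, and make $\tau_{j,1}(y)$ the only child of $y$. Since the main taps are injective, the positions form a forest whose leaves are the pixels. Only main taps have nonzero weights, except in Step 3.

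We use three nonnegative input channels $u$, $v$ and $\gamma$. Each block copies $u$ and $v$, using one channel for each. A block can read any linear combination of the channels of the previous block.

A group of channels is *sparse* if, in each window, they all vanish outside a single position. Pooling then returns their values at that position, multiplied by $1$ for the maximum or by $1/s_j$ for the average. For sparse groups, we cancel this factor with the next weights.

For an integer $B\ge2$, let

$$
\psi_B(z)=\sigma(z)-B\sigma(z-B+1)+(B-1)\sigma(z-B).
$$

For integers $z$, this equals $z$ when $0\le z<B$ and zero otherwise. On the integers we also have

$$
\psi_B(z)=\sigma\big(z-B\sigma(z-B+1)\big). \tag{A.5}
$$

**Step 1: tables and examples.** Put

$$
n_j=\lfloor c_j/16\rfloor\ge2,\qquad b_j=\big\lfloor\log\max(n_j,\,s_j/k^2)\big\rfloor\ge1.
$$

Let $J\subseteq\{4,\dots,L\}$ contain no two consecutive integers. A block $j\in J$ has *channel type* if $2^{b_j}\le n_j$. Otherwise it has *pooling type*, and then $2^{b_j}\le s_j/k^2$.

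For $2\le l\le L$, table $l$ has $E_l=k_ln_{l-1}n_l\asymp w_l$ entries $A_l(r,i,i')$, indexed by $1\le r\le k_l$, $1\le i\le n_{l-1}$ and $1\le i'\le n_l$. The entries are arbitrary nonnegative integers.

An example is specified by a table $l$, an index $(r,i,i')$, and an integer shift $t\in\{1,\dots,T\}$, where $T$ is fixed in Step 6. Its image will not depend on the table entries.

**Step 2: selecting positions.** Fix a table $l$. For $j\ge l$, put $\nu_j=2^{b_j}$ if $j$ has pooling type and $j\ge l+2$. Put $\nu_j=1$ otherwise.

We select sets $S_j\subseteq Y_j$ for $j=L,L-1,\dots,l$. A window is *live* if it is the single element of $X_L$ or the child of a selected position. We require that:

- every live window of block $j$ contains exactly $\nu_j$ elements of $S_j$, and every other window contains none;
- the supports $\{\tau_{l,r}(y):1\le r\le k_l\}$, for $y\in S_l$, are pairwise disjoint.

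Such sets exist. By injectivity of the taps, each support in block $l$ meets at most $k(k-1)$ others. We can thus color $Y_l$ with $k^2$ colors so that positions of the same color have disjoint supports. Going up the forest, give each window a most frequent color of its elements, and give each position the color of its child. Each window of block $j$ then has at least $\lceil s_j/k^2\rceil\ge\nu_j$ elements of its own color. Descend from $X_L$, selecting only such elements. All of $S_l$ has one color, as required.

The first two channels of the example $(l,r,i,i',t)$ are defined as follows. Let $o_l=n_1+\dots+n_{l-1}$. For every $y\in S_l$, set

$$
u=i+\frac t{2T}\ \text{ on the pixels below }\tau_{l,r}(y),\qquad
v=o_l+i'\ \text{ on the pixels below }\tau_{l,1}(y).
$$

Each channel is zero elsewhere. Both are constant on every window of blocks $1,\dots,l-1$, so pooling in those blocks leaves them unchanged.

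**Step 3: reading a table.** For table $l$, block $l-1$ computes the $2n_{l-1}$ ramps $\sigma(u-h/2)$, $1\le h\le2n_{l-1}$, and the three ramps that form

$$
\tilde v=\psi_{n_l+1}(v-o_l).
$$

The value of $\tilde v$ read through the main tap of block $l$ is as follows.

- On an example of table $l$, it is $i'$ on $S_l$ and zero elsewhere.
- On an example of a later table, it is zero everywhere. The windows of block $l-1$ are constant, and $v$ is either zero or an integer larger than $o_l+n_l$.
- On an example of an earlier table, it is zero everywhere. Copying and pooling preserve the bound $v\le o_l$, so all three ramps vanish.

For each tap $r$ and each $1\le h\le n_l$, choose a linear combination $F_{r,h}$ of the ramps of $u$ such that

$$
F_{r,h}\Big(i+\frac t{2T}\Big)=A_l(r,i,h)+t\qquad(1\le i\le n_{l-1},\ 0\le t\le T).
$$

This is possible because the ramps interpolate arbitrary values at $1,\frac32,\dots,n_{l-1}+\frac12$, linearly in between. Also $F_{r,h}(0)=0$.

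Let $F_h$ be the filter that applies this linear combination at tap $r$ and sums over $r$, and let $F_0=0$. For each $1\le h\le n_l$, block $l$ uses the two channels

$$
\sigma\big(F_h-F_{h-1}+M(\tilde v-h+\tfrac12)\big),\qquad\sigma\big(M(\tilde v-h+\tfrac12)\big).
$$

Here $M$ exceeds $2|F_h-F_{h-1}|$ for all $h$, at all positions of our finitely many examples.

The difference of the two channels is $(F_h-F_{h-1})\mathbf 1[h\le\tilde v]$, so the differences sum to $F_{\tilde v}$. Where $\tilde v=0$, all these channels vanish. Since $\nu_l=1$, the group is sparse.

On the example $(l,r,i,i',t)$, each $y\in S_l$ sees a nonzero $u$ only at tap $r$, because the supports are disjoint. After pooling, the output of table $l$ is therefore $A_l(r,i,i')+t$ in the live windows and zero in the others. On examples of other tables, it is zero everywhere.

**Step 4: removing digits.** For $j\in J$, let

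$$
B_j=3^{\,1+\sum_{j'\in J,\ j'>j}b_{j'}},\qquad
C_j=\Big\{B_j\sum_{h=0}^{b_j-1}\eta_h3^h:\ \eta\in\{0,1\}^{b_j}\Big\},
$$

and define

$$
\varphi_j(a)=\sum_{\alpha\in C_j}\psi_{B_j}(a-\alpha).
$$

For an integer $a$, at most one summand is nonzero, and $\varphi_j(0)=0$. Suppose that $0\le a<3^{b_j}B_j$, and write $a$ in base 3 with leading zeros. If its top $b_j$ digits all lie in $\{0,1\}$, then $\varphi_j$ removes them. Otherwise $\varphi_j(a)=0$.

The network maintains an accumulator $a$, initially zero. Block $j$ replaces $a$ by $\varphi_j(a)$ if $j\in J$, and copies it otherwise. The output of table $l$ is added to $a$ just after block $l$, unless $l+1\in J$. In that case it is copied in a separate channel and added just after block $l+1$. Thus table $l$ passes through exactly the maps $\varphi_j$ with $j\in J$ and $j\ge l+2$. For $j\in J$, nothing is added between the inputs of blocks $j-1$ and $j$.

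On each example, the accumulator is zero until the example's own table is added. From then on, we maintain that it has one common value in the live windows and is zero in all others. There are three cases.

- A copying block has $\nu_j=1$, so its channel is sparse. The same holds for the channel of a delayed table output.
- A block of channel type computes the $3\cdot2^{b_j}$ ramps of $\varphi_j$. They vanish where $a=0$, and $\nu_j=1$, so they are sparse.
- For a block of pooling type, suppose for now that a function $\alpha_j:Y_j\to C_j$ is available to blocks $j-1$ and $j$. A position of block $j-1$ reads the value at its ancestor in $Y_j$, or zero if it has none. When $j\ge l+2$, suppose that $\alpha_j$ maps the selected positions of each live window bijectively onto $C_j$. Block $j-1$ computes $\sigma(a-\alpha_j-B_j+1)$, which vanishes where $a=0$ and is sparse. By (A.5), block $j$ can then compute $\psi_{B_j}(a-\alpha_j)$ in one channel. This channel is sparse, and pooling gives $\varphi_j(a)$ in each live window.

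**Step 5: supplying the thresholds.** For each example and each block $j$ of pooling type, choose $\alpha_j$ so that in every window each nonzero element of $C_j$ occurs exactly once and all other values are zero. Since $0\in C_j$, this is compatible with the bijections required in Step 4. The pooled value of $\alpha_j$ is then the same for all windows and all examples.

For small $\epsilon>0$, set the third input channel at pixel $x$ to

$$
\gamma(x)=\sum_j\epsilon^j\,\alpha_j(y_j(x)),
$$

where the sum is over the blocks $j$ of pooling type for which $x$ has an ancestor $y_j(x)\in Y_j$.

Each block copies $\gamma$. In a window of block $j$, all terms with index larger than $j$ are constant. Pooling therefore preserves those terms and replaces the term with index $j$, if present, by a known constant. We subtract this constant through the next biases, and the remainder is nonnegative.

Consequently, if $j$ has pooling type, blocks $j-1$ and $j$ can read $\epsilon^{-j}\gamma=\alpha_j+O(\epsilon)$. The rest of the computation is continuous in these values and does not depend on $\epsilon$. As $\epsilon\to0$, the final accumulator converges to the value described in Step 4. We use finitely many examples and finitely many settings of the tables, so a single $\epsilon$ makes every error smaller than $1/2$.

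Block $j$ uses at most $2n_j$ channels for the ramps of $u$, $2n_j$ for table $j$, and $3n_j$ for $\varphi_j$. It uses at most nine more: three for $u,v,\gamma$, three for $\tilde v$, and one each for the accumulator, a delayed table output, and the inner ReLU of (A.5). The total is at most $7n_j+9\le c_j$.

**Step 6: counting.** Let $\beta_l=\sum_{j\in J,\ j\ge l+2}b_j$ and $T=1+3^{\beta_2}$. Give each entry of table $l$ the form $\sum_{h=1}^{\beta_l}\eta_h3^h$, with its own bits $\eta_h\in\{0,1\}$. For each entry and each $1\le h\le\beta_l$, take the example with shift $t=1+3^h$.

The sum of the entry and the shift has last ternary digit 1, and it contains a digit 2 exactly when $\eta_h=1$. By Step 4, the final accumulator is $1-\eta_h$. The output $f=a-\frac12$ therefore shatters these examples, and

$$
\mathrm{VC}\ge\sum_{l=2}^LE_l\beta_l=\sum_{j\in J}b_j(E_2+\dots+E_{j-2}).
$$

Take $J$ to be the even or the odd elements of $\{4,\dots,L\}$, whichever gives the larger sum. Since $E_l\gtrsim w_l$ and $b_j\gtrsim\log(c_j+s_j/k^2)$, the first claim follows.

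For the second claim, let $E=\sum_lE_l$ and $T=\lfloor m/E\rfloor$. The claim is trivial if $T=0$. Otherwise take $J=\emptyset$, entries in $\{0,\dots,T\}$, all shifts $t\in\{1,\dots,T\}$, and the output $f=a-T-\frac12$. Among the $T$ examples of an entry, the number labeled positive equals that entry. These $ET\le m$ examples thus have $(T+1)^E$ distinct labelings. $\square$

### A.5 Proof of Corollary 5

In this proof, constants depend only on $\kappa$. Since $L,k\le c^\kappa$, we have

$$
\log(2Lkc_js_j)\asymp\log(c_js_j)\asymp\log(c_j+s_j/k^2).
$$

In particular, $\overline V\asymp V$. The upper bounds follow from Theorem 4(i), together with $\Pi(m)\le2^m$ and $V\ge p$.

For $j\ge4$, Assumption 1 gives $p_j\le(1+\kappa)^3(w_2+\dots+w_{j-2})$. Each term of $V$ with $j\le3$ is at most $\kappa p_4\log c$, which is at most $\kappa$ times the term with $j=4$. Theorem 4(ii) therefore gives $\mathrm{VC}\gtrsim V$, and so $\log\Pi(m)\gtrsim\min(m,V)$.

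We also have $E\asymp p$. For $m\ge V\ge p$, Theorem 4(ii) thus gives $\log\Pi(m)\gtrsim p\log(1+m/p)$. Averaging the two lower bounds in this range completes the proof. $\square$

### A.6 Proof of Corollary 6

Blumer et al. (1989) show that, for $m\ge8/\epsilon$, the probability that some classifier with zero training error has misclassification probability above $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$. Take $\epsilon=\frac2m\big(\log\Pi(2m)+\log(16/\delta)\big)$ and apply Corollary 5. $\square$
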